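\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[square]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{Singularities Without Bifurcations in the Information Bottleneck:\\ Limits of Root-Tracking with Three Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Root-tracking solves the Information Bottleneck (IB) by following an optimal solution along an ordinary differential equation in the tradeoff parameter $\beta$. It rests on Agmon's conjecture that this equation is non-singular at reduced solutions, away from bifurcations. For optimal solutions of finite problems with a strictly positive joint distribution, we determine the alphabet sizes for which this is true. It holds if the source or the label is binary. It fails on $3\times3$ alphabets, even throughout an interval of $\beta$. For every odd $n\ge3$, there is a problem with $n$ source letters and three labels whose unique optimal solution behaves like $(\beta-\beta_0)^{1/n}$, with no bifurcation at $\beta_0$. On it, no piecewise polynomial approximation of bounded degree on a uniform grid has order better than $1/n$.

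We then show that the dynamics can be prescribed. Every smooth one-parameter family of minimization problems on a disc, with interior minimizers, is reproduced by optimal clusters of a three-label problem. This holds up to rescaling and an arbitrarily small perturbation that preserves finitely many prescribed Taylor coefficients; the source alphabet may be large. In particular, an optimal solution can jump with no corresponding linear segment in the IB curve, which answers a question left open by Agmon. It can also bifurcate continuously with no cluster merging or vanishing.
\end{abstract}

\section{Introduction}

The Information Bottleneck (IB) of \citet{tishby} asks for a compressed description $\hat X$ of a \textit{source} $X$ that keeps as much information as possible on a \textit{label} $Y$. Throughout, an \textit{IB problem} is a distribution on finite alphabets $\X\times\Y$ with $p(x,y)>0$ for all $x,y$. We write $P_x:=p(\cdot|x)$. Given $\beta>0$, one minimizes the Lagrangian
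\[
\mathcal L:=I(X;\hat X)-\beta\, I(Y;\hat X)
\]
over encoders $p(\hat x|x)$, with no restriction on the number of values of $\hat X$. The minimizers achieve the points at which the \textit{IB curve}, the optimal tradeoff between the two informations, has a supporting line of slope $1/\beta$.

In \textit{decoder coordinates}, a candidate solution is a finite list of \textit{clusters} $r_t$ in the simplex $\Delta[\Y]$ with \textit{weights} $w_t$. We identify it with the measure $\mu=\sum_t w_t\delta_{r_t}$. It defines an encoder by
\begin{equation}\label{eq:enc}
p(t|x):=\frac{w_tK(x,r_t)}{Z(x)},\qquad K(x,r):=e^{-\beta D_{KL}[P_x\|r]},\qquad Z(x):=\sum_t w_tK(x,r_t).
\end{equation}
A Blahut--Arimoto iteration $BA_\beta$ replaces the weights and clusters by
\begin{equation}\label{eq:BA}
\tilde w_t:=\sum_x p(x)p(t|x),\qquad \tilde r_t:=\frac1{\tilde w_t}\sum_x p(x)p(t|x)P_x .
\end{equation}
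A \textit{root} is a zero of $F:=Id-BA_\beta$. It is \textit{reduced} if its weights are positive and its clusters distinct, and \textit{optimal} if its encoder minimizes $\mathcal L$. A differentiable path $\bm x(\beta)$ of roots obeys the \textit{IB ODE}
\begin{equation}\label{eq:ode}
D_{\bm x}F\;\tfrac{d\bm x}{d\beta}=-D_\beta F .
\end{equation}

\citet{agmon23} turned \eqref{eq:ode} into a numerical algorithm, extending his work on rate-distortion theory \citep{agmon22}. The algorithm is guided by a description of where \eqref{eq:ode} can break. His Conjecture~5 asserts that $D_{\bm x}F$ is non-singular at reduced roots, except possibly at \textit{bifurcations}, where the number of roots changes. His Section~5.2 sorts the continuous bifurcations of an optimal root into cluster merging and cluster vanishing. His Section~5.3 ties the discontinuous ones to linear segments of the IB curve, and leaves open whether such a segment can have length zero. In this work we determine how far this description holds.

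With a binary source or a binary label, the conjecture is true for optimal roots, and no exception is needed at bifurcations (Theorem~\ref{thm:binary} in Section~\ref{sec:binary}). For all larger alphabets it is false (Theorem~\ref{thm:sing} in Section~\ref{sec:sing}). One $3\times3$ problem is singular throughout an interval of $\beta$. In another, the optimal root is unique and no other root comes near it, yet it moves like a cube root. With $n$ source letters, $n$ odd, the exponent can be lowered to $1/n$. This bounds the order of piecewise polynomial tracking on a uniform grid, however many derivatives are used (Corollary~\ref{cor:order}).

One might hope to repair the description by listing a few more types of singularity. Section~\ref{sec:univ} shows that no short list will do. With $d+1\ge3$ labels, a cluster carrying almost all the mass can be made to solve any smooth one-parameter family of minimization problems in $d$ variables with interior minimizers, up to rescaling and a small perturbation (Theorem~\ref{thm:univ}). Here $d$ is the full dimension of $\Delta[\Y]$, and the dependence on the parameter is arbitrary, although $\mathcal L$ is linear in $\beta$. We deduce that a cluster can approximately follow a scaled copy of any smooth path, that jumps of length zero exist, and that there is a third type of continuous bifurcation.

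IB bifurcations have been studied through their symmetries by \citet{gedeon} and \citet{parker}, and through the slowing down of $BA_\beta$ by \citet{abot}. The works closest to ours concern the number of clusters. Building on \citet{ww}, \citet{benger} showed that Hamming channels on $n\ge3$ letters need $n+1$ clusters at some rates. \citet{tang} showed that two clusters suffice for a binary source, and the binary-source half of Theorem~\ref{thm:binary} is a short consequence of their curvature identity. The IB is also a close relative of maximum likelihood estimation of mixtures, whose geometry \citep{lindsay} we use in Section~\ref{sec:contact}. For Gaussian mixtures on the line, uniqueness is due to \citet{lr} and generic non-degeneracy to \citet{ps}. In the plane, \citet{soloff} observed that uniqueness can fail for three data points on an equilateral triangle. That triangle is the three-state mean-field Potts model at its transition \citep{ellis}, and it is our basic building block. A physical analogue of our cube-root example, a critical phase coexisting with two ordinary ones, appears in the three-component model of \citet{furman}.

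\paragraph*{Notations.}
Logarithms are natural and $H$ is entropy. Derivatives in $r$ are taken along the simplex. Roots are taken in reduced form, and two roots are \textit{close} if they are weakly close as measures, whatever their numbers of clusters. The vector $\bm x$ lists the log-decoder coordinates $(\log r_t(y),\log w_t)$. \textit{The Jacobian} is $D_{\bm x}F$ for the map \eqref{eq:BA}.\footnote{Differentiating \eqref{eq:BA} gives a factor $1$ in the two right-hand blocks of Equation (13) in the arXiv version of \citet{agmon23}, where $1-\beta$ is printed. We work with the operator itself and do not use that formula.} We write IFT for the Implicit Function Theorem.

\section{IB roots as contact points}\label{sec:contact}

We first describe roots, their optimality and their Jacobian by one scalar function on the simplex. We then show that when there are as many clusters as source letters, the problem reduces to a minimization over the position of a single cluster.

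\subsection{The contact function}

For positive \textit{multipliers} $\lambda=(\lambda_x)_x$, define the \textit{contact function}
\[
c(r):=\sum_x\lambda_xK(x,r).
\]
It vanishes on the boundary of $\Delta[\Y]$. The multipliers of $\mu$ are $\lambda_x:=p(x)/Z(x)$, that is,
\begin{equation}\label{eq:balance}
p(x)=\lambda_x\sum_t w_tK(x,r_t)\qquad\text{for all }x .
\end{equation}
With these, \eqref{eq:BA} gives, for every tangent vector $v$,
\begin{equation}\label{eq:grad}
\tilde w_t=w_t\,c(r_t),\qquad \nabla c(r_t)\cdot v=\beta\,c(r_t)\sum_y\frac{\tilde r_t(y)-r_t(y)}{r_t(y)}\,v_y .
\end{equation}
So $\mu$ is a root if and only if $c=1$ and $\nabla c=0$ at its clusters. Note that if $c(r_t)=1$ for all $t$, then any solution $w$ of \eqref{eq:balance} sums to one. When $c\le1$, we call the points where $c=1$ \textit{contact points}. A contact point is \textit{regular} if $\nabla^2c$ is negative definite there.

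Minimizing $\mathcal L$ is equivalent to minimizing $\Phi(\mu):=-\sum_xp(x)\log Z(x)$, and $\mathcal L=\Phi-\beta I(X;Y)$ at a root \citep{tishby,ht}. The following criterion is classical; cf.\ \citet{lindsay}.

\begin{lemma}\label{lem:opt}
A measure $\mu$ is an optimal root if and only if its contact function satisfies $c\le1$. All optimal roots at a given $\beta$ have the same multipliers, and they are exactly the non-negative solutions of \eqref{eq:balance} supported on finitely many contact points.
\end{lemma}

\begin{proof}
For any $\mu'$ we have $\Phi(\mu)-\Phi(\mu')=\sum_xp(x)\log\frac{Z'(x)}{Z(x)}\le\int c\,d\mu'-1$, with equality only if $Z'=Z$. Also $\int c\,d\mu=1$, and the derivative of $\Phi$ from $\mu$ towards $\delta_r$ is $1-c(r)$.
\end{proof}

\begin{lemma}\label{lem:jac}
The Jacobian at a reduced optimal root is singular if and only if there is a non-zero list $(\dot w_t,\dot r_t)_t$ of numbers and tangent vectors with
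\begin{equation}\label{eq:ker}
\nabla^2c(r_t)\,\dot r_t=0\ \text{ for all }t,\qquad
\dot Z(x):=\sum_t\big[\dot w_tK(x,r_t)+w_t\nabla K(x,r_t)\cdot\dot r_t\big]=0\ \text{ for all }x .
\end{equation}
In particular, it is non-singular if all clusters are regular and the vectors $K(\cdot,r_t)$ are linearly independent.
\end{lemma}

\begin{proof}
At a fixed point, passing to logarithms only conjugates the Jacobian. The clusters $\tilde r_t$ are normalized for every input, so the cluster components of a kernel vector are tangent. By \eqref{eq:grad}, $F$ is an invertible matrix times the gradient of $\Phi+\sum_tw_t$. Its Jacobian at a root therefore has the same kernel as the Hessian of this function, which is the form
\[
\sum_xp(x)\big(\dot Z(x)/Z(x)\big)^2-\sum_tw_t\,\nabla^2c(r_t)[\dot r_t,\dot r_t].
\]
Every term contributes non-negatively, since $c\le1$.
\end{proof}

It is sometimes easier to work on $\Delta[\X]$. Put
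\begin{equation}\label{eq:psi}
\Psi(q,r):=H(q)+\sum_xq_x\log\big(\lambda_xK(x,r)\big),\qquad \psi(q):=\max_r\Psi(q,r).
\end{equation}
The maximum over $r$ is attained at $r=\sum_xq_xP_x$. The maximum over $q$ is $\log c(r)$, attained at $q_x\propto\lambda_xK(x,r)$. Hence $c\le1$ if and only if $\psi\le0$, and contact points then correspond bijectively to zeros of $\psi$. The Hessian of $\Psi$ is negative definite in each variable separately, and its two Schur complements are the Hessians of $\log c$ and $\psi$. So regular contact points correspond to non-degenerate maxima of $\psi$.

\subsection{The landscape of a single cluster}\label{sub:land}

Let $b$ be an affine function of $\beta$ vanishing at $\beta_0$. Let $n:=|\X|$, and suppose that at $b=0$, for some channel $(P_x^0)_x$ and multipliers $\lambda^0$:
\begin{itemize}
\item[(H)] $c\le1$ has exactly $n$ contact points $z_0,\dots,z_{n-1}$; those with $t\ge1$ are regular; and the matrix $\big(K(x,z_t)\big)_{x,t}$ is invertible.
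\end{itemize}
We let $b$, $\lambda$ and the channel vary near these values. Everything below depends analytically on the channel, which we omit from the notation.

For $t\ge1$, the local maximum of $c$ near $z_t$ persists. Its value $h_t$ has $\lambda$-gradient $K(\cdot,z_t)$ at the base point. By (H), the functions
\begin{equation}\label{eq:coords}
h_1-1,\ \dots,\ h_{n-1}-1,\ \ c(z_0)-1
\end{equation}
are local coordinates for $\lambda$. Let $\lambda(\tau,b)$ be the point with coordinates $(0,\dots,0,\tau)$, let $c_\tau(z,b)$ be its contact function, and let $z_t(\tau,b)$ be the persisting maxima. Since $c_\tau(z_0,b)=1+\tau$, the equation $c_\tau(z,b)=1$ has an analytic solution $\tau=G(z,b)$ on a small closed ball $U$ around $z_0$. Thus
\begin{equation}\label{eq:factor}
1-c_\tau(z,b)=\big(G(z,b)-\tau\big)\,\omega(z,b,\tau),\qquad G(z_0,b)=0,
\end{equation}
where $\omega>0$ is analytic and equals $1$ at $z=z_0$. We call $G$ the \textit{landscape}.

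At the base point, $z_0$ is the only minimizer of $G$ on $U$. Near the base point, the minimizers are therefore interior and $\tau:=\min_UG(\cdot,b)$ is small. For this $\tau$ we have $c_\tau\le1$: on $U$ by \eqref{eq:factor}, near the other $z_t$ by concavity, and elsewhere by compactness. The contact points are the $z_t(\tau,b)$ and the minimizers of $G(\cdot,b)$.

\begin{lemma}\label{lem:land}
Assume (H). Choose any positive probability vector $w^0$, and define $p(x)$ by \eqref{eq:balance} from $\lambda^0$ and $\mu^0:=\sum_tw^0_t\delta_{z_t}$. If $U$ is small enough, then the following hold for $b$ and the channel near their base values.
\begin{enumerate}
\item[(i)] Let $\nu$ be a finitely supported probability measure on critical points of $G(\cdot,b)$ with a common value $\tau$. There is exactly one root $w_0\nu+\sum_{t\ge1}w_t\delta_{z_t(\tau,b)}$ with multipliers $\lambda(\tau,b)$, and its weights are close to $w^0$.
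\item[(ii)] The optimal roots are those in (i) with $\tau=\min_UG(\cdot,b)$.
\item[(iii)] Every root close enough to $\mu^0$ is as in (i).
\item[(iv)] The Lagrangian of the root in (i) is an analytic function of $(\tau,b)$ with positive $\tau$-derivative.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:factor}, the critical points of $G$ with value $\tau$ are the points of $U$ where $c_\tau=1$ and $\nabla c_\tau=0$. Given $\nu$, Equation \eqref{eq:balance} is a linear system for $n$ weights, close to the invertible system solved by $w^0$. This proves (i). Part (ii) follows from Lemma~\ref{lem:opt} and the preceding paragraph.

A root close to $\mu^0$ has multipliers close to $\lambda^0$. All its clusters therefore lie near contact points, and at least one lies near each. For $t\ge1$, the only critical point of $c$ near $z_t$ is the persisting maximum. Hence $h_t=1$ and $\lambda=\lambda(\tau,b)$ for some small $\tau$, which gives (iii).

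Finally, $\Phi=H(X)+\sum_xp(x)\log\lambda_x(\tau,b)$. By \eqref{eq:balance}, its $\tau$-derivative at the base point is $\sum_tw_t^0\,\partial_\tau c_\tau(z_t,0)=w_0^0>0$.
\end{proof}

\section{The conjecture holds for optimal roots on a binary alphabet}\label{sec:binary}

When one of the alphabets is binary, the contact points are zeros of a function of one variable. Counting these zeros leaves no room for a solution of \eqref{eq:ker}.

\begin{thm}\label{thm:binary}
Suppose that $|\X|=2$ or $|\Y|=2$. For every $\beta>0$, the optimal root is unique and the Jacobian at its reduced form is non-singular.
\end{thm}

\begin{proof}
Let $\Y=\{1,2\}$. Merge letters with equal $P_x$, leaving $n$ letters with distinct numbers $a_x:=\beta P_x(1)>0$. Write $r=(e^\theta,1)/(1+e^\theta)$, so that $K(x,r)$ is a constant times $e^{a_x\theta}(1+e^\theta)^{-\beta}$. Then
\[
f(\theta):=(1+e^\theta)^\beta(1-c)=(1+e^\theta)^\beta-\sum_xC_xe^{a_x\theta}
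\]
for some constants $C_x$. The operator $\prod_x(\partial_\theta-a_x)$ annihilates the sum. By induction on $n$, it maps the first term to $(1+e^\theta)^{\beta-n}Q(e^\theta)$, where $Q$ is a polynomial of degree at most $n$ with $Q(0)=\prod_x(-a_x)\ne0$. By Rolle's theorem, each factor of the operator removes at most one zero. So $f$ has at most $2n$ zeros, counted with multiplicity.

Suppose there are $T$ contact points $\theta_t$, of which $T'$ are not regular. As $f\ge0$, the latter are zeros of order at least four, and so $T+T'\le n$. For a solution of \eqref{eq:ker}, the condition $\dot Z=0$ says that a function
\[
a\mapsto\sum_t(\alpha_t+\alpha'_ta)\,e^{\theta_ta}
\]
vanishes at the $n$ points $a_x$. Here $\alpha'_t$ is a positive multiple of $w_t\dot\theta_t$, and it vanishes at regular contact points. By Rolle's theorem again, such a function has at most $T+T'-1<n$ zeros unless all its coefficients vanish. Hence $\dot\theta=0$, and then $\dot w=0$. The same count shows that the vectors $K(\cdot,r_t)$ of all the contact points are independent, which gives uniqueness by Lemma~\ref{lem:opt}.

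Now let $\X=\{0,1\}$. If $P_0=P_1$, then the only root has one cluster. Otherwise put $r_q:=(1-q)P_0+qP_1$. Up to an affine function, $\psi$ in \eqref{eq:psi} equals $H(q)-\beta H(r_q)$. Equation (3) of \citet{tang} gives
\[
q(1-q)\,\psi''(q)=\beta-1-\beta\sum_y\frac{P_0(y)P_1(y)}{r_q(y)} .
\]
The right-hand side has a strictly negative second derivative. So $\psi''$ has at most two zeros in $(0,1)$ and $\psi$ at most four, with multiplicity. There are thus at most two contact points. If there are two, then both are regular, and their vectors $(\lambda_xK(x,r_t))_x$ are distinct probability vectors, hence independent. Lemmas~\ref{lem:opt} and~\ref{lem:jac} apply. On a single cluster $BA_\beta$ is constant, so the Jacobian is the identity.
\end{proof}

A weak limit of optimal measures is optimal. Uniqueness therefore also shows that the optimal root is weakly continuous in $\beta$ on these alphabets.

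\section{Singular roots with no bifurcation}\label{sec:sing}

We now show that Theorem~\ref{thm:binary} cannot be extended to any larger alphabets, and derive the consequence for the order of root-tracking.

\begin{thm}\label{thm:sing}
(a) For every odd $n\ge3$, there is an IB problem with $|\X|=n$ and $|\Y|=3$ with the following properties for $\beta$ near $\beta_0=n$. The optimal root is unique and has exactly $n$ clusters. It is the only root at $\beta$, on any number of clusters, in a fixed neighborhood of the optimal root at $\beta_0$. It is an analytic function of $(\beta-\beta_0)^{1/n}$, and
\begin{equation}\label{eq:puiseux}
\bm x(\beta)=\bm x_0+(\beta-\beta_0)^{1/n}\,\bm v+O\big(|\beta-\beta_0|^{2/n}\big),
\end{equation}
where $\bm v\neq\bm0$ is in the kernel of the Jacobian at $\beta_0$.

(b) There are an IB problem with $|\X|=|\Y|=3$ and an open interval of $\beta$ on which the optimal roots form a line segment of positive length. Its interior points are reduced roots on four clusters, which move analytically with $\beta$. The Jacobian is singular at all of these roots.
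\end{thm}

Duplicating a source letter, or splitting a label in fixed proportions, leaves the roots unchanged. So these examples exist on all larger alphabets.

Both parts perturb a problem whose contact points fill a line. Put $M:=n-1$ and write $r=\big(\rho u,\ \rho(1-u),\ 1-\rho\big)$. Let
\[
B_j(u):=\tbinom Mju^j(1-u)^{M-j}\quad(0\le j\le M),\qquad \kappa(\rho)\propto\rho^M(1-\rho),\quad\max\kappa=1 .
\]
For the channel $\beta_0P_j=(j,M-j,1)$, suitable multipliers give $c=\kappa(\rho)\sum_jB_j(u)=\kappa(\rho)$. The contact set is the line $\rho=M/n$. The next lemma, proved in Appendix~\ref{app:line}, breaks this line into prescribed points.

\begin{lemma}\label{lem:line}
Let $u_t\in(0,1)$ be distinct, and let $m_t$ be positive even integers with sum $3n-1$. For all small $\eps>0$ there are a strictly positive channel and multipliers such that, at $\beta_0=n$:
\begin{enumerate}
\item[(i)] $c\le1$, with one contact point $r_t$ on each line $u=u_t$ and no others. We have $\partial_\rho^2c(r_t)<0$, and $1-\max_\rho c$ vanishes at $u_t$ to order exactly $m_t$.
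\item[(ii)] As $\eps\to0$, $\beta_0P_j\to(j,M-j,1)$, and $\lambda_jK(j,r)\to\kappa(\rho)B_j(u)$ with all derivatives, locally uniformly in the open simplex.
\item[(iii)] If the list $(u_t,m_t)$ is symmetric under $u\mapsto1-u$, then the channel and multipliers are symmetric under exchanging the first two labels together with $j\mapsto M-j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
(a) Take $u_0,\dots,u_{n-1}$ in $(0,\frac12)$, with $m_0=n+1$ and $m_t=2$ otherwise. The matrix $(B_j(u_t))$ is invertible, so (H) holds for small $\eps$. Choose the source as in Lemma~\ref{lem:land}, with $b:=\beta-\beta_0$.

Write $\bar c_\tau(u,b):=\max_\rho c_\tau$ and $D(u):=\partial_b\bar c_0(u,0)$. We claim that $D'(u_0)\ne0$. By the definition of $\lambda(0,b)$, the function $D$ vanishes at all $n$ points $u_t$. Up to a non-zero factor, it equals $\sum_j\lambda_jK(j,r)\langle\beta_0P_j,\log r\rangle$ plus a linear combination of the functions $\lambda_jK(j,r)$, all evaluated at the maximizing $\rho$. As $\eps\to0$, these $n+1$ functions converge with their derivatives to
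\[
M\big[u\log u+(1-u)\log(1-u)\big]+\text{const}\qquad\text{and}\qquad B_0,\dots,B_M .
\]
The $n$-th derivative of the bracket is $(n-2)!\,\big[(1-u)^{1-n}-u^{1-n}\big]$, which has no zero in $(0,\frac12)$. By Rolle's theorem, no non-trivial combination of the limits vanishes at every $u_t$ and doubly at $u_0$. This is the non-vanishing of a determinant, so it persists for small $\eps$. The claim follows; fix such an $\eps$.

Near $r_0$ we have $\partial_\rho^2G>0$. The critical points of $G$ there are those of $\bar G(u,b):=\min_\rho G$. Since $\tau=\bar G$ solves $\bar c_\tau=1$, the function $\bar G$ is $1-\bar c_0$ times a positive analytic factor. Therefore $\bar G(\cdot,0)$ vanishes at $u_0$ to order exactly $n+1$, and $\partial_b\partial_u\bar G(u_0,0)\ne0$. By the IFT, the solutions of $\partial_u\bar G=0$ near $(u_0,0)$ form one analytic curve
\[
b=C(u-u_0)^n\big(1+O(u-u_0)\big),\qquad C\ne0 .
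\]
As $n$ is odd, there is exactly one critical point near $r_0$ for each small $b$. Its coordinate $u$ is an analytic function of $b^{1/n}$ with non-zero derivative. Lemma~\ref{lem:land} now gives uniqueness and \eqref{eq:puiseux}. Substituting \eqref{eq:puiseux} into $F(\bm x(\beta),\beta)=\bm0$ gives $D_{\bm x}F\,\bm v=\bm0$.

(b) Take $n=3$ and the points $u=\frac15,\frac25,\frac35,\frac45$, each with $m_t=2$. Lemma~\ref{lem:line} gives a symmetric channel with two mirror pairs of regular contact points. Define $p(x)$ by \eqref{eq:balance} with equal weights. Symmetric multipliers have two free entries, and keeping all four maxima at height one imposes two conditions. As $\eps\to0$, the derivative of these conditions tends, up to scaling, to the matrix with rows $(B_0+B_2,\,B_1)$ at $u=\frac15,\frac25$. This matrix is invertible. So, for small $\eps$ and every $\beta$ near $\beta_0$, the IFT gives symmetric multipliers with $c\le1$ and four regular contact points.

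For symmetric weights, \eqref{eq:balance} is a system with the transposed matrix, up to scaling. It therefore keeps a positive solution, which is optimal by Lemma~\ref{lem:opt}. The full system \eqref{eq:balance} has rank three and four unknowns. Its non-negative solutions form a segment, and the direction of this segment solves \eqref{eq:ker} with $\dot r=0$.
\end{proof}

\citet[Sections 4 and 6.3]{agmon23} argues that, away from bifurcations, Euler's method with an added $BA_\beta$ iteration is of second order, and that higher implicit derivatives would raise the order further. The absence of bifurcations does not suffice for this.

\begin{cor}[A lower bound for root-tracking]\label{cor:order}
Consider the problem of Theorem~\ref{thm:sing}(a) on a small interval around $\beta_0$, and let $h\to0$.
\begin{enumerate}
\item[(i)] Any approximation of $\bm x(\beta)$ that is a polynomial of bounded degree on each cell of a grid of step $h$ has uniform error $\Omega(h^{1/n})$.
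\item[(ii)] One Euler step from the exact root at $\beta_0+h/2$ to $\beta_0-h/2$, followed by any fixed number of $BA_{\beta_0-h/2}$ iterations, has error $\Theta(h^{1/n})$.
\end{enumerate}
\end{cor}

\begin{proof}
Some cell contains an interval of length $h/2$ with endpoint $\beta_0$. Rescale it to $[0,1]$ and use \eqref{eq:puiseux}. Since $s^{1/n}$ has positive distance from the polynomials of a given degree, (i) follows. In (ii), the Euler step lands at $\bm x_0+(1-\frac2n)(\frac h2)^{1/n}\bm v+O(h^{2/n})$. Each iteration moves it by $O(h^{2/n})$, because $D_{\bm x}F\,\bm v=\bm0$. The true root is $\bm x_0-(\frac h2)^{1/n}\bm v+O(h^{2/n})$.
\end{proof}

\section{Prescribing the dynamics of an optimal root}\label{sec:univ}

We now keep the label alphabet fixed and let the source alphabet grow. The landscape can then be chosen almost at will, together with its dependence on $\beta$. Subsection~\ref{sub:statement} states this and draws the consequences for bifurcations. Subsection~\ref{sub:proof} gives the proof, with one construction deferred to Appendix~\ref{app:stage}.

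\subsection{The realization theorem and new types of bifurcation}\label{sub:statement}

The \textit{$k$-jet} of a function at a point is its Taylor polynomial of degree $k$ there.

\begin{thm}\label{thm:univ}
Let $d\ge2$, and let $B\subset\R^d$ be a closed ball. Let $g(\zeta,s)$ be smooth near $B\times[-1,1]$, and suppose that for each $s$ all minimizers of $g(\cdot,s)$ on $B$ are interior. Fix $k\ge0$, $\eps>0$ and a finite set $S\subset B\times[-1,1]$.

Then there is a real-analytic $\tilde g$, within $\eps$ of $g$ in $C^k(B\times[-1,1])$ and with the same $k$-jets on $S$, which is realized in the following sense. There are an IB problem with $d+1$ labels and some number $n$ of source letters, a similarity $\iota:B\to\Delta[\Y]$, and $\beta_0>\eta>0$, such that for every $s\in[-1,1]$, at $\beta=\beta_0+\eta s$:
\begin{enumerate}
\item[(i)] Each finitely supported probability measure $\nu$ on critical points of $\tilde g(\cdot,s)$ with a common value determines a root
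\[
w_0\,\iota_*\nu+\sum_{t=1}^{n-1}w_t\delta_{r_t},\qquad w_0>1-\eps .
\]
The weights are bounded away from zero, and the $r_t$ stay in fixed disjoint compact sets that miss $\iota(B)$. For $\nu=\delta_\zeta$, the root is given by an analytic function of $(\zeta,s)$.
\item[(ii)] The optimal roots are exactly those for which $\nu$ is supported on minimizers of $\tilde g(\cdot,s)$. Every root close enough to an optimal one, at a nearby $s$, is as in (i).
\item[(iii)] The Lagrangian of the root in (i) is an analytic function of the common value and of $s$, with positive derivative in the former.
\item[(iv)] If $\nu=\delta_\zeta$ for a non-degenerate minimizer $\zeta$, then the Jacobian is non-singular.
\end{enumerate}
\end{thm}

The restriction $d\ge2$ is necessary, because two tied non-degenerate minimizers in $S$ would contradict Theorem~\ref{thm:binary} for $d=1$. The rescaling by $\iota$ is necessary too, since a cluster of mass above $1-\eps$ lies within $\eps$ of $p_Y$ in total variation.

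\begin{cor}[Any path]
Let $\gamma:[-1,1]\to\R^2$ be smooth, $k\ge0$ and $\eps>0$. There are a three-label problem and an interval $\beta=\beta_0+\eta s$, $|s|\le1$, on which the optimal root is unique, analytic and non-singular, and has a cluster of mass above $1-\eps$ at $\iota(\tilde\gamma(s))$. Here $\iota$ is a similarity and $\|\tilde\gamma-\gamma\|_{C^k}<\eps$.
\end{cor}

\begin{proof}
Take $g=|\zeta-\gamma(s)|^2$ on a large ball. A function close to $g$ in $C^{k+2}$ has a unique, non-degenerate minimizer, which is close to $\gamma$ in $C^k$.
\end{proof}

The next corollary answers the question at the end of Section~5.3 of \citet{agmon23}.

\begin{cor}[Jumps of length zero]
For every odd $N\ge3$, there is a three-label problem whose optimal root is unique for $\beta\ne\beta_0$ near $\beta_0$ and has different one-sided limits at $\beta_0$, while all the optimal roots at $\beta_0$ achieve the same point in the information plane. The IB curve has no linear segment of slope $1/\beta_0$, and $\min\mathcal L$ is of class $C^{N-1}$ near $\beta_0$.
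\end{cor}

\begin{proof}
Take $g=(\zeta_1^2-1)^2+\zeta_2^2+s^N\zeta_1$ on $|\zeta|\le2$, with $k=N$, small $\eps$, and $S$ the two points $\zeta=(\pm1,0)$, $s=0$. For small $s$, the only candidate minimizers of $\tilde g$ are two non-degenerate local minima near these points. Their values are $\pm s^N+O(s^{N+1})$. They give two distinct analytic branches of roots, which exchange optimality at $s=0$. By (iii), the difference of their Lagrangians vanishes to order $N$.

Along a branch of roots, $d\mathcal L/d\beta=-I(Y;\hat X)$ by stationarity. So at $\beta_0$ the two roots have the same $I(Y;\hat X)$, and hence the same $I(X;\hat X)$. The other optimal roots at $\beta_0$ are their mixtures, along which $I(Y;\hat X)$ is linear.
\end{proof}

\begin{cor}[A third type of continuous bifurcation]
There is a three-label problem whose optimal root is unique and continuous near some $\beta_0$, with no cluster merging or vanishing, while the number of nearby roots changes from one to three at $\beta_0$.
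\end{cor}

\begin{proof}
Take $g=\frac14\zeta_1^4-\frac12s\zeta_1^2-s^2\zeta_1+\zeta_2^2$ on $|\zeta|\le3$, with $k=5$ and $S$ the origin. At $s=0$ we have $|\tilde g-g|=O(\eps|\zeta|^5)$, so $0$ is the only minimizer if $\eps$ is small. Near the origin, eliminate $\zeta_2$ by the IFT. Critical points have $\zeta_1=O(|s|^{1/2})$. With $\zeta_1=|s|^{1/2}y$, the function becomes
\[
s^2\big(\tfrac14y^4-\tfrac12\operatorname{sign}(s)\,y^2-|s|^{1/2}y+O(s)\big),
\]
where the error is $O(s)$ with its $y$-derivatives. For small $s<0$ this has one critical point. For small $s>0$ it has three, with distinct values. Apply (i) and (ii).
\end{proof}

\subsection{Buffers, stages, and the proof of Theorem~\ref{thm:univ}}\label{sub:proof}

The idea comes from thermodynamics, where coexisting phases fix a chemical potential. A group of $n$ letters with $n+1$ contact points imposes one condition more than it has multipliers. When placed far from other letters, it passes that condition on to them through the tails of the kernel. We start with letters whose contact function is very flat, and add such groups until all but one degree of freedom of their multipliers is fixed.

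We work first with the Gaussian kernel
\begin{equation}\label{eq:gauss}
K(P,z,b):=e^{-(1+b)|P-z|^2/2},\qquad P,z\in\R^d .
\end{equation}
Equations \eqref{eq:psi} and \eqref{eq:factor}, and the discussion around them, apply to it unchanged. \textit{Data of order $k$} consist of distinct letters $P_1,\dots,P_n\in\R^d$ and polynomials $\lambda_x(b)$ of degree at most $k$ with $\lambda_x(0)>0$. They define $c(z,b):=\sum_x\lambda_x(b)K(P_x,z,b)$.

Fix $\ell\ge2$. Suppose that $c(\cdot,0)\le1$ has finitely many contact points. Suppose also that all are regular, except that the origin may be \textit{flat}: the Taylor series of $1-c(\cdot,0)$ there begins with a positive definite form of degree $2\ell$. The \textit{defect} of nearby data is the following list.
\begin{itemize}
\item For each regular contact point, the $k$-jet at $b=0$ of $1-h_t(b)$, where $h_t(b)$ is the value of the nearby local maximum of $c(\cdot,b)$.
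\item If the origin is flat, the part $\varphi(z,b)$ of the Taylor series of $1-c$ at $(0,0)$ that has degree less than $2\ell$ in $z$ and at most $k$ in $b$.
\end{itemize}
The data form a \textit{scheme} if their defect vanishes and the map from data to defect is a submersion there. The \textit{matrix} of a scheme has one column $(K(P_x,z_t,0))_x$ for each contact point. A \textit{buffer} is a scheme with no flat point, $n+1$ contact points and a matrix of rank $n$. A \textit{stage} is a scheme with a flat point and a square invertible matrix. A stage satisfies (H), with $z_0=0$.

Schemes are \textit{persistent}, in the following sense. Fix a compact set with the contact points in its interior. Perturb $c$ there by an analytic function whose derivatives in $z$, $b$ and the data, up to a sufficiently high fixed order, are $O(\theta)$ at $b=0$. The defect map changes by $O(\theta)$ in $C^1$. For small $\theta$, the IFT gives a correction of the data of size $O(\theta)$ at which the new defect vanishes and is a submersion. Definiteness of the leading forms is an open condition. So again $c\le1$ on the compact set, with contact points of the same types, moved by $O(\theta)$.

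\begin{prop}\label{prop:stage}
For all $d\ge2$ and $\ell\ge2$, there are stages of every order.
\end{prop}

This is proved in Appendix~\ref{app:stage}. A stage gives control of the landscape, as follows. By the submersion property, for every small $\varphi$ with $\varphi(0,b)=0$ there are data, analytic in $\varphi$, whose defect is $\varphi$ at the origin and zero elsewhere. Let $G$ be the landscape of their letters. The coordinates \eqref{eq:coords} of their multipliers $\lambda(b)$ are $O(b^{k+1})$, so $c_0=c+O(b^{k+1})$. Taking $\tau=0$ in \eqref{eq:factor} gives
\begin{equation}\label{eq:normal}
G(z,b)=\frac{\varphi(z,b)+R(z,b)+b^{k+1}W(z,b)}{\omega(z,b,0)} .
\end{equation}
All terms are analytic in $(z,b,\varphi)$. Here $R$ is the part of $1-c$ of degree at least $2\ell$ in $z$. By flatness, $R\ge0$ on $U$ once $U$, $b$ and $\varphi$ are small.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
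\textit{Step 1: polynomials.} We may take $B$ to be the unit ball. Extend $g$ smoothly from $B\times[-1,1]$ to $2B\times[-1,1]$ so that, outside the interior of $B$, it exceeds $\min_Bg(\cdot,s)$ by a fixed margin. Choose a space of polynomials that is mapped isomorphically onto the $k$-jets on $S$. Let $E$ be a closed ball around zero in this space, so small that its elements have $C^k$ norm on $2B\times[-1,1]$ well below both $\eps$ and the margin.

Approximate $g$ in $C^k(2B\times[-1,1])$ by a polynomial, and add a high power of $\frac49|\zeta|^2$. The resulting polynomial $f$ is as close to $g$ in $C^k(B\times[-1,1])$ as we wish. Uniformly in $e\in E$ and $s$, the polynomial $f_e:=f+e$ tends to infinity with $|\zeta|$, and exceeds $\min_Bf_e(\cdot,s)$ by a positive margin for $|\zeta|\ge1$. Choose $\ell\ge2$ so that every $f_e$ has degree at most $2\ell-2$ when $s$ is given weight two.

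\textit{Step 2: a stage in the simplex.} Take a stage of order $\ell$. Let $|\Y|=d+1$, and let $Q$ be a linear map of $\R^d$ onto the tangent space of $\Delta[\Y]$ with $(d+1)|Qz|^2=|z|^2$. Let $\iota_\sigma(z)$ be the uniform distribution plus $\sigma Qz$. At $\beta=(1+b)/\sigma^2$, the IB kernel in these coordinates is
\[
\exp\big\{-(1+b)\,\sigma^{-2}D_{KL}[\iota_\sigma(P)\|\iota_\sigma(z)]\big\}.
\]
As $\sigma\to0$, it converges to \eqref{eq:gauss} with all derivatives, locally uniformly. By Pinsker's inequality, $\sigma^{-2}D_{KL}\ge|P-z|^2/(2d+2)$, so $c<1$ outside a fixed compact set. By persistence, a small $\sigma$ yields a stage for the IB kernel, with a strictly positive channel. Fix it, and choose the source as in Lemma~\ref{lem:land}, with $w^0_0>1-\eps$. Equation \eqref{eq:normal} holds for this stage, with $b^{\ell+1}$ in its last term.

\textit{Step 3: rescaling.} For small $\delta>0$, put $a:=\delta^{2\ell-1}$ and
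\[
\varphi(z,b):=a\big[f_e(z/\delta,b/\delta^2)-f_e(0,b/\delta^2)\big],\qquad
\tilde g_e(\zeta,s):=a^{-1}G(\delta\zeta,\delta^2s)+f_e(0,s).
\]
The coefficients of $\varphi$ are $O(\delta)$, so this choice is allowed. By \eqref{eq:normal}, $\tilde g_e\to f_e$ in $C^k$ on compact sets as $\delta\to0$, uniformly in $e\in E$.

For small $\delta$, all minimizers of $G(\cdot,\delta^2s)$ on $U$ lie in the interior of $\delta B$. Indeed, for $|\zeta|$ beyond a fixed radius we have $\varphi\ge a$, $R\ge0$ and $b^{\ell+1}=o(a)$, so that $G>0=G(0,b)$. Between $|\zeta|=1$ and that radius, the margin and uniform convergence exclude minimizers.

\textit{Step 4: exact jets.} Send $e\in E$ to the polynomial in our space that has the jets of $(g-f)+(f_e-\tilde g_e)$ on $S$. This map is continuous. It sends $E$ into itself if $f$ is close enough to $g$ and $\delta$ is small. By Brouwer's theorem it has a fixed point $e$, and then $\tilde g:=\tilde g_e$ has the jets of $g$ on $S$.

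Set $\iota(\zeta):=\iota_\sigma(\delta\zeta)$, $\beta_0:=\sigma^{-2}$ and $\eta:=\delta^2\sigma^{-2}$. Parts (i)--(iii) follow from Lemma~\ref{lem:land}; for the second claim of (ii), note that levels of $G$ near its minimum are attained only in $\delta B$. In (iv), all $n$ clusters are regular by \eqref{eq:factor} and their matrix is invertible, so Lemma~\ref{lem:jac} applies.
\end{proof}

\section{Concluding remarks}

For optimal roots of strictly positive problems, reduction removes every singularity of the IB ODE precisely when one alphabet is binary. From three labels on, a singular Jacobian need not signal a bifurcation. A continuous bifurcation need not remove a cluster, and a jump need not leave a segment in the IB curve. An algorithm that merges two clusters whenever the Jacobian is nearly singular can therefore leave the optimal root, as it would in Theorem~\ref{thm:sing}(a). Convergence guarantees of a fixed order need a hypothesis beyond the absence of bifurcations, such as a bound on the inverse Jacobian.

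Our singular examples are tuned or symmetric, and we make no claim about typical problems. Corollary~\ref{cor:order} concerns uniform grids in $\beta$, and does not exclude adaptive steps or a different parameter. Theorem~\ref{thm:univ} gives no useful bound on the source alphabet or on the scale of $\iota$. We do not know the smallest H\"older exponent possible with $n$ letters and three labels, nor whether the conjecture holds for sub-optimal roots on binary alphabets.

\appendix
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:line}, on prescribing contact points along a line}\label{app:line}

We solve the problem to first order in $\eps$, make the solution exact, and then check the boundary of the simplex.

\medskip
For $\bm\xi=(\xi_j,\xi'_j,\xi''_j)_{j=0}^M\in\R^{3n}$, set
\[
\beta_0P_j:=\big(j+\eps\xi'_j,\ \ M-j+\eps\xi''_j,\ \ 1-\eps\xi'_j-\eps\xi''_j\big).
\]
Choose the multipliers so that $\lambda_jK(j,r)=\kappa(\rho)B_j(u)e^{\eps E_j}$, where
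\[
E_j:=\xi_j+\xi'_j\log u+\xi''_j\log(1-u)+(\xi'_j+\xi''_j)\log\frac{\rho}{M(1-\rho)} .
\]
Fix a compact interval $I$ around $M/n$ on which $\kappa''<0$. For $u$ in a compact subset of $(0,1)$, the function $\eps^{-1}(1-\max_{\rho\in I}c)$ is analytic in $(u,\bm\xi,\eps)$ through $\eps=0$. Its value at $\eps=0$ is
\[
V_{\bm\xi}(u):=-\sum_jB_j(u)\big[\xi_j+\xi'_j\log u+\xi''_j\log(1-u)\big].
\]

\textit{Counting zeros.} For $0\le i<n$, the $n$-th derivative of $u^i\log u$ is a non-zero multiple of $u^{i-n}$. Hence
\[
V_{\bm\xi}^{(n)}(u)=\frac{A_1(u)}{u^n}+\frac{A_2(u)}{(1-u)^n},
\]
with polynomials $A_1,A_2$ of degree less than $n$. Here $A_1(0)$ and $A_2(1)$ are non-zero multiples of $\xi'_0$ and $\xi''_M$. The common numerator has degree at most $2n-1$. It vanishes identically only if all $\xi'_j$ and $\xi''_j$ vanish, and then $V_{\bm\xi}$ is a polynomial of degree less than $n$. By Rolle's theorem, for $\bm\xi\ne\bm0$ the function $V_{\bm\xi}$ has at most $3n-1$ zeros in $(0,1)$, with multiplicity. It has fewer if $\xi_0'=0$ or $\xi''_M=0$.

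The $3n-1$ linear conditions that $V_{\bm\xi}$ vanish to order $m_t$ at each $u_t$ are therefore independent, since otherwise one more zero could be imposed. Let $\bm\xi^0$ span their solutions. The function $V:=V_{\bm\xi^0}$ has exactly the prescribed zeros. These have even order, so we may choose the sign to make $V\ge0$. The entries $\xi'_0$ and $\xi''_M$ of $\bm\xi^0$ are non-zero, and letting $u\to0$ and $u\to1$ shows that they are positive. The channel is thus strictly positive for small $\eps>0$ and $\bm\xi$ near $\bm\xi^0$.

\textit{Exact contacts.} By the IFT, there is a unique $\bm\xi(\eps)$ near $\bm\xi^0$ in $\bm\xi^0+(\bm\xi^0)^\perp$ for which $\eps^{-1}(1-\max_Ic)$ satisfies the same vanishing conditions. Its quotient by $\prod_t(u-u_t)^{m_t}$ converges, uniformly on compact subsets of $(0,1)$, to a positive function. This gives (i) on those subsets, for $\rho\in I$. Part (ii) is immediate. In the symmetric case $\bm\xi^0$ is symmetric, and so is $\bm\xi(\eps)$ by uniqueness, which gives (iii).

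\textit{The boundary.} Each term of $c$ is a monomial in the entries of $r$. Its factors converge uniformly as $\eps\to0$, except for those whose exponent tends to zero, and these are at most one. So $c\le\kappa(\rho)+o(1)$, and $c<1$ for $\rho\notin I$.

For $\rho\in I$ and $u\le\frac12$, we have $\sum_{j\ge1}B_j(u)|e^{\eps E_j}-1|\le C\eps$, since each of these terms contains a factor $u$. As $\xi'_0>0$, there is a $u_*>0$, independent of small $\eps$, such that $B_0\ge\frac12$ and $E_0\le-8C$ for $u\le u_*$. For such $u$ and small $\eps$,
\[
c/\kappa\le1+C\eps+\tfrac12\big(e^{-8C\eps}-1\big)<1 .
\]
The end $u=1$ is treated in the same way. \qed

\section{Proof of Proposition~\ref{prop:stage}, on the existence of stages}\label{app:stage}

We construct a flat scheme and a buffer of order zero, and show how buffers complete a flat scheme to a stage. A stage of order zero is then used to make buffers of every order. The kernel is \eqref{eq:gauss} throughout.

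\subsection{Two building blocks}

\begin{lemma}\label{lem:seed}
For every $k$, there is a scheme of order $k$ whose only contact point is a flat origin. Its letters include a product grid with $2\ell$ values in each coordinate.
\end{lemma}

\begin{proof}
Let $x_i$ and $\pi_i>0$ be the nodes and weights of the $j$-point Gauss quadrature of the standard normal law. For $y\in\R$, put $\chi_j(y):=e^{-y^2/2}\sum_i\pi_ie^{x_iy}$. This is a positive combination of the kernels $e^{-(x_i-y)^2/2}$. The quadrature is exact below degree $2j$, and its error is a positive multiple of a value of the $2j$-th derivative of the integrand. So $\chi_j(y)<1$ for $y\ne0$, and $1-\chi_j$ vanishes at zero to order exactly $2j$. Set
\[
c(z,0):=\tfrac12\prod_{i=1}^d\chi_\ell(z_i)+\tfrac12\prod_{i=1}^d\chi_{2\ell}(z_i),
\]
merging any coinciding letters. The only contact point is the origin, and it is flat.

The Taylor coefficients of $e^{|z|^2/2}K(P,z,0)$ are $e^{-|P|^2/2}P^\alpha/\alpha!$. The monomials of degree less than $2\ell$ are independent on the grid of the second product. So the multipliers map onto the $(2\ell-1)$-jets in $z$. The coefficient of $b^i$ in $-\varphi$ is the image of the $i$-th coefficient of $\lambda(b)$ under this map, plus terms that involve only lower coefficients. We can thus make the defect vanish recursively, and it is a submersion.
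\end{proof}

The maximizers in the next proof are those of the three-state Curie--Weiss--Potts model \citep{ellis}. We include the short computation.

\begin{lemma}\label{lem:potts}
There is a buffer of order zero with three letters. If $\alpha$ spans the kernel of its matrix, then $\sum_t\alpha_t\,\partial_bc(z_t,0)\ne0$.
\end{lemma}

\begin{proof}
Let $J:=4\log2$. Place the letters on an equilateral triangle of squared side $2J$, with equal multipliers. Then $\psi(q)=H(q)+\frac J2|q|^2+\text{const}$. Its maxima are interior. At a critical point, $\log q_x-Jq_x$ does not depend on $x$. By strict concavity of this expression in $q_x$, two entries of $q$ coincide.

Along $q=(1-2y,y,y)$, the second derivative $6J-\frac4{1-2y}-\frac2y$ has at most two zeros. The first derivative vanishes at $y=\frac16,\frac14,\frac13$, and hence nowhere else. The maxima are $y=\frac16$ and $y=\frac13$, and their values are equal. So $\psi$ has four maximizers: the uniform vector and the permutations of $(\frac23,\frac16,\frac16)$. Scale the multipliers so that $\max\psi=0$.

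Minus the Hessian is $\sum_x(q_x^{-1}-J)\dot q_x^2$. It is positive definite at the uniform vector, as $J<3$. At $(\frac23,\frac16,\frac16)$ it is diagonal in the basis $(0,1,-1)$, $(2,-1,-1)$, with positive entries $12-2J$ and $18-6J$. All four contact points are therefore regular.

The columns of the matrix are a common multiple of the four vectors $q$. It has rank three, and $\alpha=(3,-1,-1,-1)$. Also, $\partial_bc(z_t,0)=-\frac J2(1-|q|^2)$, so the sum in the statement is $-J/4$. Varying the multipliers moves $(h_t)_t$ in all directions orthogonal to $\alpha$. Dilating the triangle by $\sqrt{1+b}$ has the same effect on the $h_t$ as changing $b$, and so supplies the remaining direction. The defect is thus a submersion.
\end{proof}

\subsection{Adjoining buffers}

The \textit{extended matrix} of a scheme with a flat point is its matrix together with the column $(\partial_{z_1}K(P_x,0,0))_x$.

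\begin{lemma}\label{lem:adjoin}
Take a scheme with a flat point and a buffer of the same order. Suppose that the matrix of the scheme has independent columns, and fewer columns than rows. Translate the buffer by $Lu$, for a generic unit vector $u$ and large $L$. After a small correction, the union is a scheme whose matrix has independent columns. The same holds with the extended matrix in both the hypothesis and the conclusion.
\end{lemma}

\begin{proof}
Below, $\theta$ denotes a quantity $e^{-L^2/2+CL}$, where $C$ is independent of $L$ and may grow from line to line. On a fixed large ball around either part, the other part contributes $O(\theta)$, with derivatives. Outside these balls $c<1$. Persistence, applied to the two defects jointly, gives a scheme after a correction of size $O(\theta)$. Its matrix, or extended matrix, has the form
\begin{equation}\label{eq:block}
\begin{pmatrix}A&N\\N'&A'\end{pmatrix},
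\end{equation}
where $N,N'=O(\theta)$, and $A,A'$ are within $O(\theta)$ of the original matrices $A_0,A_0'$.

Let $\alpha$ be a unit vector spanning $\ker A_0'$, and choose $v\ne0$ with $v^\top A_0=0$. Suppose that $(\gamma,\gamma')$ is a unit vector in the kernel of \eqref{eq:block}. The first block row gives $\gamma=O(\theta)$. The second then gives $\gamma'=\pm\alpha+O(\theta)$. Since $A_0$ has independent columns, $A$ has a left null vector $v+O(\theta)$. Applying it to the first block row gives
\[
\sum_{x,t}v_x\alpha_t\,e^{-|P_x-z'_t-Lu|^2/2}=O(\theta^2),
\]
where $P_x$ are the original letters of the scheme and $z'_t$ the original contact points of the buffer. The left-hand side equals
\[
e^{-L^2/2}\sum_{x,t}v_x\alpha_t\,e^{-|P_x-z_t'|^2/2}\,e^{L\langle P_x-z'_t,\,u\rangle}.
\]
For generic $u$, the numbers $\langle P_x,u\rangle$ are distinct, and so are the numbers $\langle z'_t,u\rangle$. One non-zero term then dominates, and the absolute value is at least $e^{-L^2/2-CL}$. This is a contradiction for large $L$.
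\end{proof}

Each application lowers the number of rows minus the number of columns by one. Starting from Lemma~\ref{lem:seed}, we conclude that
\begin{equation}\label{eq:implies}
\text{if a buffer of order $k$ exists, then a stage of order $k$ exists for every $\ell$.}
\end{equation}

\begin{lemma}\label{lem:trans}
For every $\ell$, there is a stage of order zero whose landscape has $\partial_b\nabla G(0,0)\ne0$.
\end{lemma}

\begin{proof}
The two columns of the extended matrix in Lemma~\ref{lem:seed} are independent, because their ratio is the first coordinate of $P_x$. Adjoin triangles from Lemma~\ref{lem:potts} until the extended matrix is square, and so invertible. Then adjoin one more triangle, at distance $L$, using Lemma~\ref{lem:adjoin} for the ordinary matrix. The result is a stage.

Let $D(z):=\partial_bc_0(z,0)$. It vanishes at every contact point, and $\partial_b\nabla G(0,0)=-\nabla D(0)$ by \eqref{eq:factor}. Suppose that $\partial_{z_1}D(0)=0$ for arbitrarily large $L$. Split $\partial_b\lambda(0,0)$ into its part $\dot\lambda$ on the old letters and its part $\dot\lambda'$ on the last triangle. With \eqref{eq:block} the extended matrix, these conditions on $D$ read
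\[
A^\top\dot\lambda+N'^\top\dot\lambda'=O(1),\qquad N^\top\dot\lambda+A'^\top\dot\lambda'=-\big(\partial_bc(z'_t,0)\big)_t+O(\theta),
\]
where $c$ on the right is that of the triangle alone. Since $A_0$ is invertible and $A_0'^\top$ is injective, $\dot\lambda$ and $\dot\lambda'$ stay bounded. Multiply the second equation by $\alpha^\top$ and let $L\to\infty$. The result contradicts Lemma~\ref{lem:potts}.
\end{proof}

\subsection{Buffers of every order}

We give a stage of order zero two wells whose depths agree to order $k\ge1$ in $b$.

\medskip
Take the stage of Lemma~\ref{lem:trans} with $\ell=k+2$. Rotate coordinates so that $\partial_b\nabla G(0,0)=(m,0,\dots,0)$ with $m>0$. For $e\in\R^{k+1}$ in a small ball, put
\[
f_e(\zeta):=\zeta_1^2+\zeta_1^{2k+2}+\zeta_2^4-2\zeta_2^2+\sum_{i\ge3}\zeta_i^2+\zeta_2\sum_{j=0}^ke_j\zeta_1^j .
\]
Let $a:=\delta^{2\ell-1}$, and use \eqref{eq:normal} with $\varphi(z):=af_e(z/\delta)$, whose coefficients are $O(\delta)$. Since $G(0,b)=0$,
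\[
G(z,b)-G(z,0)=mbz_1+O\big(|b||z|(|z|+|b|+\delta)\big).
\]
So, as $\delta\to0$,
\[
a^{-1}G\big(\delta\zeta,\tfrac{a}{m\delta}s\big)\longrightarrow f_e(\zeta)+s\zeta_1 .
\]
These estimates also hold for complex arguments, so the convergence is locally uniform with all derivatives in $(\zeta,s,e)$.

For small $(s,e)$, the limit has two non-degenerate local minima near $(0,\pm1,0,\dots,0)$. Let $\Delta(s,e)$ be the difference of their values. By symmetry $\Delta(s,0)=0$. Also $\partial_{e_j}\Delta(s,0)=2\zeta_1(s)^j$, where $\zeta_1(s)=-s/2+O(s^2)$ is the common first coordinate of the two minima. The map from $e$ to the $k$-jet of $\Delta$ at $s=0$ therefore vanishes at $e=0$, and its derivative there is triangular and invertible.

Fix a small $\delta$, and let $\tau_\pm(b,e)$ be the values of the corresponding minima of $G$. By the IFT, there is a small $e^*$ at which the $k$-jet of $\tau_+-\tau_-$ in $b$ vanishes, and has an invertible derivative in $e$. At $b=0$ and $e=e^*$, these two minima are the only minimizers of $G$ on $U$. On a fixed ball in $\zeta$ this follows from the convergence. Outside it $\varphi>0$ and $R\ge0$, so $G>0$.

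For $e$ near $e^*$, form data of order $k$ from these letters and the Taylor polynomial of degree $k$ of $b\mapsto\lambda(\tau_+(b,e),b)$. At $e^*$, Subsection~\ref{sub:land} shows that $c(\cdot,0)\le1$ has $n+1$ regular contact points. The $n$ points other than the second well have an invertible matrix. For every $e$, their values $h_t(b)$ equal $1+O(b^{k+1})$. The maximum of $c_\tau$ near the second well has positive $\tau$-derivative, and equals one at $\tau=\tau_-$. The defect there is thus the $k$-jet of $\tau_--\tau_+$ times a positive analytic factor, and it vanishes at $e^*$.

The coefficients of $\lambda(b)$ control the first $n$ jets of the defect, by the triangular argument of Lemma~\ref{lem:seed}. Varying $e$ keeps those jets at zero and controls the last one. The defect is therefore a submersion, and the data form a buffer of order $k$. Together with Lemma~\ref{lem:potts} and \eqref{eq:implies}, this proves Proposition~\ref{prop:stage}. \qed

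\end{document}
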